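\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf A short proof that deep unfolding is an iterative regularization method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep unfolding turns an iterative algorithm into a trainable deep neural network (DNN). Cui, Zhu, Cheng and Liang studied an unfolded proximal gradient method whose learned penalty measures the distance to a real data manifold. Their main theorem says that the DNN converges stably to the real solution when no other solution lies on the manifold. We give a short proof of this theorem. One bound on function values, followed by one compactness argument, yields convergence, finite termination and stability together. The proof uses no subgradients, no monotonicity of the error and no continuity of the network modules, and it allows a wider range of parameters. The companion statement for strongly convex penalties is false as originally formulated. The same bound determines exactly when it holds.
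\end{abstract}

\section{Introduction}

Many imaging tasks amount to recovering an image from incomplete and noisy linear measurements. An iteration with a termination criterion regularizes such a problem if it converges on clean data, terminates on noisy data, and returns outputs that approach the solution as the noise vanishes \cite{EHN}. The classical proof of these properties, as for the Landweber iteration \cite{HNS}, shows that the error decreases until termination and then compares the noisy iterates with the clean ones.

Deep learning has entered this field in two ways that concern us. Unfolding replaces parts of an iteration by network modules \cite{GL}. Adversarial regularization learns the penalty: Lunz et al.\ \cite{LOS} showed that the distance to the data manifold optimizes an adversarial loss, and Mukherjee et al.\ \cite{MD} made the learned penalty convex. Cui, Zhu, Cheng and Liang \cite{CZCL} combined the two approaches. Their main result, Theorems 3.11 and 3.14 together with Proposition 3.7, is that the resulting DNN is an iterative regularization method. (All our references to that work are to the arXiv version of November 2022.) Wang et al.\ \cite{CLEAR} later gave related finite-dimensional results for a different algorithm.

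The proof in \cite{CZCL} takes the classical route. It derives a subgradient estimate for the squared error, sums it once for noisy data and once for clean data, and compares the projections of the iterates onto two sets. Stability then needs two cases, according to whether the stopping indices stay bounded, and continuous dependence of the iterates on the data. Inexact modules make this route delicate, because square roots of their errors enter the estimate \cite{SLB}; see Remark \ref{rem:compare}.

This paper works with function values instead. The termination criterion contains the distance to a compact manifold, so it certifies the accuracy of any point that passes it, however that point was computed. It therefore suffices to show that the criterion becomes small along the iteration. Our contributions are the following.
\begin{itemize}
\item We show in a few lines that, at noise level $\delta\ge0$, the upper limit of the criterion is at most $\delta^2$. All three regularization properties follow at once. They hold in Hilbert spaces, for arbitrary initial values, all step sizes $0<\eta<2$ and all thresholds $\tau>1$. The termination result of \cite{CZCL} asks for $\eta<1/2$ and $\tau>3/(2-\eta)$.
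\item For a strongly convex penalty, Theorem 3.11(b) of \cite{CZCL} has a one-dimensional counterexample. We prove that its conclusion holds if and only if the global minimizer of the penalty solves the inverse problem.
\item In \cite{CZCL} an optimally trained penalty is identified with the distance function, and our main theorem does the same. The loss has other minimizers, and we show by examples that this identification cannot be dropped. Without it, we still prove almost sure convergence on clean data when the penalty is optimal at every depth.
\end{itemize}

The tools are known. The surrogate identity \eqref{surrogate} is that of Daubechies, Defrise and De Mol \cite{DDD}. For $\eta\le1$, inequality \eqref{step} is essentially the first-order case of \cite[Lemma 1]{DN}. Testing it along a segment is Nesterov's idea \cite{Nes}; see also \cite{Mai}. The compactness argument goes back to Tikhonov \cite{Tik}. Our point is that these suffice for the whole regularization theorem, and that an upper limit can replace any analysis of a recursion. We prove each of these steps here and use no result of \cite{CZCL}.

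Section \ref{sec:back} fixes the setting. Section \ref{sec:main} recalls the method and states the results. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Background}\label{sec:back}
\subsection{Inverse Problems in Imaging}
Let $X$ and $Y$ be real Hilbert spaces; complex spaces are covered by taking the real part of the inner product. We consider a solvable equation
\begin{equation}\label{ip}
Ax=y,
\end{equation}
where $A:X\to Y$ is linear and, as in the proofs of \cite{CZCL}, $\|A\|\le1$. The measurement $y^\delta$ satisfies $\|y^\delta-y\|\le\delta$. It is called clean if $\delta=0$, and we then omit the superscript.

A penalty is a continuous convex function $f:X\to[0,\infty)$. We write $f^*=\inf\{f(x):Ax=y\}$. A solution of \eqref{ip} attaining $f^*$ is called $f$-minimizing.

\subsection{Unfolding Methods}
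Fix $0<\eta<2$. Unfolded proximal gradient descent is the iteration
\begin{equation}\label{dnn}
\xi_k^\delta=x_k^\delta-\eta A^*(Ax_k^\delta-y^\delta),\qquad x_{k+1}^\delta=\mathcal S_k(\xi_k^\delta),
\end{equation}
in which the network modules $\mathcal S_k:X\to X$ stand in for the proximal mapping of $f$. The associated objective is the convex function
\[
F_\delta(x)=\frac\eta2\|Ax-y^\delta\|^2+f(x).
\]
As in \cite{CZCL}, asymptotic statements refer to an unlimited number of layers.

\section{Unfolded DNN for Inverse Problems}\label{sec:main}
We first recall why training leads to the distance function, then describe how the DNN is terminated, and finally state the results.

\subsection{Training Procedure}
Let $\Pp_x$ be the distribution of real images. Let $\Pp_k$ be the distribution of $x_k$ when \eqref{dnn} is run on the clean measurement of an image drawn from $\Pp_x$, starting from the pseudo-inverse $A^\dag y$. At depth $K$, the penalty is trained by minimizing
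\[
J_K(f)=\E_{x\sim\Pp_x}[f(x)]-\frac1K\sum_{k=1}^K\E_{z\sim\Pp_k}[f(z)]
\]
over all $1$-Lipschitz penalties. The $\Pp_k$ are understood to have finite first moments, so that the loss is finite.

\begin{assumption}\label{as:M}
There is a compact convex set $\M\subset X$, the real data manifold, with $\Pp_x(\M)=1$.
\end{assumption}

Write $P_\M$ for the metric projection onto $\M$, and $d_\M(x)=\|x-P_\M x\|$.

\begin{assumption}\label{as:push}
For $1\le k\le K$, the projection $P_\M$ pushes $\Pp_k$ forward to $\Pp_x$.
\end{assumption}

The next statement is essentially due to Lunz et al.\ \cite{LOS}; compare \cite[Theorem 3.3]{CZCL}. It explains the hypothesis of the main theorem but is not used in its proof.

\begin{proposition}\label{prop:train}
Under Assumptions \ref{as:M} and \ref{as:push}, $d_\M$ minimizes $J_K$. A $1$-Lipschitz penalty $f$ is a minimizer if and only if, for $1\le k\le K$,
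\begin{equation}\label{optimal}
f(z)=f(P_\M z)+d_\M(z)\quad\text{for $\Pp_k$-almost every }z.
\end{equation}
\end{proposition}

\subsection{Testing Procedure}
The termination criterion of \cite{CZCL} monitors the discrepancy
\[
D_\delta(x)=\|Ax-y^\delta\|^2+f(x)-f^*.
\]
\begin{algorithm}[H]
\caption{Testing Procedure of \cite{CZCL}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE modules $\mathcal S_k$, penalty $f$, measurement $y^\delta$, initial value $x_0^\delta$, threshold $\tau$.
\FOR{$k=1,2,\ldots$}
\STATE Compute $x_k^\delta$ from \eqref{dnn}.
\STATE If $D_\delta(x_k^\delta)\le\tau^2\delta^2$, set $k_*=k$ and return $x_{k_*}^\delta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Regularity}
Our only requirement on the modules is Assumption 3.5 of \cite{CZCL}.

\begin{assumption}\label{as:eps}
Let $G_k(z)=\frac12\|z-\xi_k^\delta\|^2+f(z)$. Then $G_k(x_{k+1}^\delta)\le\inf_XG_k+\epsilon_k$ for all $k\ge0$, where $\sum_k\epsilon_k<\infty$.
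\end{assumption}

The errors $\epsilon_k$ and the initial value may depend on the measurement in any way. The following proposition contains all that we need to know about the iteration.

\begin{proposition}\label{prop:key}
Let $\delta\ge0$ and let Assumption \ref{as:eps} hold. Then the sequence $f(x_k^\delta)$ is bounded. If the iterates are bounded, then $F_\delta(x_k^\delta)\to\inf_XF_\delta$. If in addition $f^*=0$, then
\begin{equation}\label{limsup}
\limsup_{k\to\infty}D_\delta(x_k^\delta)\le\delta^2.
\end{equation}
\end{proposition}

\begin{definition}\label{def:reg}
The DNN is an iterative regularization method with limit $\hat x$ if
\begin{itemize}
\item[(i)] for the clean measurement, the iterates \eqref{dnn} converge in norm to $\hat x$;
\item[(ii)] for $\delta>0$, Algorithm \ref{alg} terminates;
\item[(iii)] its outputs $x_{k_*}^\delta$ converge in norm to $\hat x$ as $\delta\to0$, for any choice of the measurements $y^\delta$.
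\end{itemize}
\end{definition}

\begin{assumption}\label{as:unique}
Equation \eqref{ip} has exactly one solution in $\M$, the real solution $x^\dag$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\tau>1$ and let Assumption \ref{as:eps} hold.\\
(a) Suppose that Assumptions \ref{as:M} and \ref{as:unique} hold and that $f=d_\M$. Then the DNN is an iterative regularization method with limit $x^\dag$. Instead of $f=d_\M$, it suffices that $f^*=0$ and $f(x_k^\delta)\ge d_\M(x_k^\delta)$ for all $k\ge1$ in each run.\\
(b) Suppose that $f$ is strongly convex, and let $x^*$ be the $f$-minimizing solution. If $x^*$ minimizes $f$ over $X$, in particular if $f^*=0$, then the DNN is an iterative regularization method with limit $x^*$. Otherwise the clean iterates converge to a point different from $x^*$, for every initial value.
\end{theorem}

\begin{remark}
Part (a) is Theorem 3.11(a) of \cite{CZCL}, with the corresponding cases of Proposition 3.7 and Theorem 3.14. There, optimal training enters through the identities $f(x_k)=d_\M(x_k)$ and $f^*=0$. Note that if the criterion is met with $\delta=0$ in part (a), the returned point is already $x^\dag$. Part (b) corrects Theorem 3.11(b).
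\end{remark}

\begin{remark}\label{rem:compare}
The error estimate in the Appendix of \cite{CZCL} treats $\xi_k^\delta-x_{k+1}^\delta$ as an $\epsilon_k$-subgradient of $f$ at $x_{k+1}^\delta$. This is stronger than Assumption \ref{as:eps}, a distinction also made in \cite{SLB}. For instance, take $f=|\cdot|$, $\xi=3$ and $0<s<1$. The point $2+s$ has error $s^2/2$, but $1-s$ is an $\epsilon$-subgradient there only for $\epsilon\ge s(2+s)$. A complete proof along that route must handle the numbers $\sqrt{\epsilon_k}$, which need not be summable. They do not occur in our argument.
\end{remark}

Proposition \ref{prop:key} also applies to minimizers of the loss other than $d_\M$, provided that every layer takes part in the training.

\begin{corollary}\label{cor}
Let Assumption \ref{as:M} hold. Suppose that, for every $K$, Assumption \ref{as:push} holds and $f$ minimizes $J_K$. Suppose also that Assumption \ref{as:eps} holds for almost all of the clean runs defining the $\Pp_k$. Then, for $\Pp_x$-almost every $x^\dag$ that satisfies Assumption \ref{as:unique} with $y=Ax^\dag$, the corresponding run converges to $x^\dag$.
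\end{corollary}

\section{Counterexamples}\label{sec:ex}
This section shows that the qualifications above are needed. In each example $\M=\{x^\dag\}$ and $\Pp_x$ is the point mass at $x^\dag$, so Assumptions \ref{as:M}, \ref{as:push} and \ref{as:unique} hold trivially. The initial value is $A^\dag y^\delta$ unless stated otherwise.

\subsection{Strongly Convex Penalties}
\begin{example}
Let $X=Y=\R$, $A=1$, $y=x^\dag=1$, $f(x)=x^2/2$ and $\eta<1/2$. Then $x^*=1$ and $f^*=1/2$. With the exact proximal modules $\mathcal S_k(\xi)=\xi/2$, the iteration is
\[
x_{k+1}^\delta=\tfrac12\big((1-\eta)x_k^\delta+\eta y^\delta\big).
\]
The clean iterates lie in $(0,1/2]$ for $k\ge1$. Hence $J_K(f)>0=J_K(0)$, and the hypotheses of \cite[Theorem 3.11(b)]{CZCL} hold. But $x_k\to\eta/(1+\eta)\ne x^*$.

For small $\delta\ge0$ we have $D_\delta(x_1^\delta)=\frac38(y^\delta)^2-\frac12<0$. The output is therefore $y^\delta/2$, which tends to $1/2$, so (iii) fails too. If we start instead at the fixed point $\eta y^\delta/(1+\eta)$, the discrepancy is constant in $k$ and tends to $(1-2\eta)/(2(1+\eta)^2)>0$ as $\delta\to0$. Then (ii) fails for small $\delta$, whatever $\tau$ is.
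\end{example}

\subsection{Other Minimizers of the Loss}
The adversarial loss need not have a unique minimizer \cite[Remark 2]{LOS}. Optimality at a fixed depth does not imply (i).

\begin{example}
Let $X=\R^2$, $A(u,v)=u$, $x^\dag=(0,K)$ and $f(u,v)=|v-K-1|$. Exact proximal modules give $x_k=(0,\min\{k,K+1\})$. For $k\le K$ we have $f(x_k)-f(x^\dag)=K-k=d_\M(x_k)$, so $f$ minimizes $J_K$ by \eqref{optimal}. The limit is $(0,K+1)\ne x^\dag$.
\end{example}

Even optimality at every depth does not imply (iii).

\begin{example}
Let $X=\R^3$, $A(u,v,w)=u$, $x^\dag=(0,1,0)$, $f(u,v,w)=|v-1|$, $y^\delta=\delta$ and $\tau>1$. Take the continuous modules
\[
\mathcal S_k(u,v,w)=\big(u,\ 1-(k+2)^{-2},\ w+\min\{|u|,(k+1)^{-1}\}\big).
\]
Then $\xi_k^\delta=x_k^\delta=\big(\delta,\,1-(k+1)^{-2},\,\sum_{j=1}^k\min\{\delta,1/j\}\big)$. Assumption \ref{as:eps} holds because $G_k\ge0$ and $G_k(x_{k+1}^\delta)\le2(k+1)^{-2}$. The clean iterates satisfy \eqref{optimal}, so $f$ minimizes every $J_K$. Since $D_\delta(x_k^\delta)=(k+1)^{-2}$, we have $k_*=\lceil1/(\tau\delta)\rceil-1$ for small $\delta>0$. The last coordinate of the output is $k_*\delta$, which tends to $1/\tau\ne0$.
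\end{example}

\section{Conclusion}\label{sec:concl}
We reduced the regularization theorem for the unfolded DNN of \cite{CZCL} to the single bound \eqref{limsup}. Compactness of the manifold turns this bound into convergence and stability, without any comparison between clean and noisy iterates. The same analysis shows that a strongly convex penalty biases the limit unless its minimizer solves the equation.

Two matters lie beyond this argument. A convergence rate would need a quantitative form of Assumption \ref{as:unique}. Moreover, Section \ref{sec:ex} shows that the training loss alone does not control the penalty on unseen iterates, so a loss that enforces the hypothesis of Theorem \ref{thm:main}(a) would be of interest.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

\subsection*{The proof of Proposition \ref{prop:train}}
\begin{proof}
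As the distance to a convex set, $d_\M$ is non-negative, convex and $1$-Lipschitz. It vanishes on $\M$, so Assumption \ref{as:push} gives
\[
J_K(f)-J_K(d_\M)=\frac1K\sum_{k=1}^K\E_{z\sim\Pp_k}\big[f(P_\M z)+d_\M(z)-f(z)\big].
\]
Each integrand is non-negative when $f$ is $1$-Lipschitz. Both claims follow.
\end{proof}

\subsection*{The proof of Proposition \ref{prop:key}}
\begin{proof}
Write $F=F_\delta$ and $x_k=x_k^\delta$. Expanding the squares gives
\begin{equation}\label{surrogate}
G_k(z)=F(z)+q(z-x_k)+c_k,\qquad q(h)=\tfrac12\|h\|^2-\tfrac\eta2\|Ah\|^2,
\end{equation}
with $c_k$ independent of $z$. If $\eta\le1$, then $0\le q(h)\le\|h\|^2$, so Assumption \ref{as:eps} yields
\begin{equation}\label{step}
F(x_{k+1})\le F(z)+C\big(\|z-x_k\|^2+\epsilon_k\big)\qquad\text{for all }z\in X,
\end{equation}
with $C=1$. For $1<\eta<2$ the same holds with $C=C(\eta)$, as checked after this proof.

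Taking $z=x_k$ shows that $0\le f(x_k)\le F(x_k)\le F(x_0)+C\sum_j\epsilon_j$. This proves the first claim and shows that $L=\limsup_kF(x_k)$ is finite.

Now let the iterates be bounded. Fix $u\in X$ and $t\in(0,1)$, and put $R=\sup_k\|u-x_k\|$. Take $z=(1-t)x_k+tu$ in \eqref{step}, use the convexity of $F$, and pass to the upper limit:
\[
L\le(1-t)L+tF(u)+Ct^2R^2.
\]
Thus $L\le F(u)+CtR^2$. Since $t$ and $u$ are arbitrary, $F(x_k)\to\inf_XF$.

Finally, if $f^*=0$, then $D_\delta\le\frac2\eta F$, and evaluating $F$ on the solutions of \eqref{ip} gives $\inf_XF\le\frac\eta2\delta^2$. This proves \eqref{limsup}.
\end{proof}

\noindent\emph{Inequality \eqref{step} for $1<\eta<2$.} Put $\lambda=1-\eta/2$, $a=\|z-x_{k+1}\|$ and $b=\|z-x_k\|$. Since $G_k$ is $1$-strongly convex,
\[
G_k(x_{k+1})-\epsilon_k\le G_k\big((1-\lambda)x_{k+1}+\lambda z\big)\le(1-\lambda)G_k(x_{k+1})+\lambda G_k(z)-\tfrac{\lambda\eta}4a^2.
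\]
Rearrange, divide by $\lambda$, and use \eqref{surrogate} with $\frac{1-\eta}2\|h\|^2\le q(h)\le\frac12\|h\|^2$. This gives
\[
F(x_{k+1})\le F(z)+\Big[\tfrac12b^2+\tfrac{\eta-1}2(a+b)^2-\tfrac\eta4a^2\Big]+\epsilon_k/\lambda.
\]
The coefficient of $a^2$ in the bracket is $(\eta-2)/4<0$. Hence the maximum of the bracket over $a$ is a constant multiple of $b^2$, as required.

\subsection*{The proof of Theorem \ref{thm:main}}
\begin{proof}
(a) If $f=d_\M$, then $f^*=d_\M(x^\dag)=0$, so we may work with the weaker hypothesis. By Proposition \ref{prop:key}, the distances $d_\M(x_k^\delta)\le f(x_k^\delta)$ are bounded. Hence the iterates are bounded and \eqref{limsup} holds. For $\delta>0$ we have $\delta^2<\tau^2\delta^2$, which proves (ii).

Let $(u_n)$ be either the sequence of clean iterates or a sequence of outputs with $\delta_n\to0$. By \eqref{limsup} in the first case and the termination criterion in the second,
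\begin{equation}\label{small}
Au_n\to y\quad\text{and}\quad f(u_n)\to0.
\end{equation}
In particular $d_\M(u_n)\to0$. Since $\M$ is compact, every subsequence of $(u_n)$ has a further subsequence converging to a point of $\M$. That point solves \eqref{ip}, so it is $x^\dag$. Hence $u_n\to x^\dag$, which proves (i) and (iii).

(b) Recall that a continuous $\sigma$-strongly convex function $g$ on $X$ has a unique minimizer $\bar x$, and that $g(x)\ge g(\bar x)+\frac\sigma2\|x-\bar x\|^2$. Since $f(x_k^\delta)$ is bounded, the iterates are therefore bounded.

Suppose that $x^*$ minimizes $f$ over $X$. Subtracting $f^*$ from $f$ changes neither Assumption \ref{as:eps} nor the criterion, so we may assume $f^*=0$. Then (ii) and \eqref{small} follow as in (a), and $\frac\sigma2\|u_n-x^*\|^2\le f(u_n)\to0$ gives (i) and (iii).

In general, $F_0$ is strongly convex and $F_0(x_k)\to\inf_XF_0$, so the clean iterates converge to the minimizer of $F_0$. It remains to see that \emph{a solution $v$ of \eqref{ip} that minimizes $F_0$ also minimizes $f$ over $X$}. For any penalty, any $u\in X$ and any $t\in(0,1)$, such a $v$ satisfies
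\begin{equation}\label{bias}
0\le\frac{F_0(v+t(u-v))-F_0(v)}t\le f(u)-f(v)+\frac{\eta t}2\|A(u-v)\|^2.
\end{equation}
Letting $t\to0$ completes the proof.
\end{proof}

\subsection*{The proof of Corollary \ref{cor}}
\begin{proof}
Draw $x^\dag\sim\Pp_x$ and put $p_k=P_\M x_k$. By \eqref{optimal}, almost surely $f(x_k)=f(p_k)+d_\M(x_k)$ for all $k\ge1$. In particular $d_\M(x_k)\le f(x_k)$, so Proposition \ref{prop:key} shows that the iterates are bounded and that $F_0(x_k)\to\inf_XF_0$. Since $f(p_k)\le F_0(x_k)$,
\[
\limsup_kf(p_k)\le\inf_XF_0\le F_0(x^\dag)=f(x^\dag).
\]
Each $p_k$ has the same distribution as $x^\dag$, and $f$ is bounded on $\M$. Fatou's lemma thus gives $\E[\limsup_kf(p_k)]\ge\E[f(x^\dag)]$, so equality holds throughout the display almost surely. Then $x^\dag$ minimizes $F_0$, and by \eqref{bias} it minimizes $f$. Consequently
\[
\tfrac\eta2\|Ax_k-y\|^2+d_\M(x_k)=F_0(x_k)-f(p_k)\le F_0(x_k)-f(x^\dag)\to0.
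\]
Whenever Assumption \ref{as:unique} holds, the compactness argument following \eqref{small} gives $x_k\to x^\dag$.
\end{proof}

\end{document}
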